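# A sharp correlation threshold for consonant tests of binary and time-to-event outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal L$-class of Bofill Roig and Gómez Melis tests a global null hypothesis with a weighted sum of a difference of proportions and a weighted Kaplan–Meier statistic. Its authors left open how to make it consonant, so that every global rejection also identifies an outcome. We determine the smallest asymptotic familywise error rate at which this can be done without changing the global test, for all outcome weights, all one-sided levels $\alpha<1/2$ and all correlations $\rho\in(-1,1)$ between the two statistics. A linear rule attains it. Under mild conditions on the null law, the matching lower bound holds in the original nonparametric model for every rule that uses the individual data. We then prove that equal weights are least favourable. Consequently, consonance costs nothing for every choice of outcome weights if and only if $\rho$ is at least an explicit threshold. The threshold is about $-0.14$ for $\alpha=0.05$ and $0.046$ for $\alpha=0.025$.

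## 1. Introduction

A trial that records both tumour response and survival can gain power by pooling the two outcomes in one test. A significant pooled test, however, does not say which outcome was affected, and this is usually the claim that investigators need to make.

Building on the sum tests of O'Brien (1984) and Pocock, Geller and Tsiatis (1987), Bofill Roig and Gómez Melis (2020) introduced the $\mathcal L$-class for one binary and one censored outcome. They noted that their procedure is coherent but not consonant in the sense of Gabriel (1969): the global hypothesis may be rejected while both of its components are retained. They proposed as a research problem an extension having both properties.

Several authors have studied consonance for sums of normal statistics. Bittman et al. (2009) and Romano, Shaikh and Wolf (2011) kept the marginal tests and altered the global rejection region. Heller, Krieger and Rosset (2023) found the optimal procedures for two hypotheses among those that reject only marginally significant hypotheses. These approaches give up some power against the alternatives for which the sum test is optimal.

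The closest work is that of Rosenblum (2014), to whom we owe the idea of keeping the global test and dividing its rejection region between the two hypotheses. For independent normal statistics from two subpopulations, he constructed such a division that is valid at level $0.05$, with a proof that relies on intensive computation. Rosenblum, Liu and Yen (2014) and Rosset et al. (2022) obtained optimal procedures in related problems by linear programming. To our knowledge, no criterion is available for when a valid division exists for a general level, correlation and weights. All three matter for the $\mathcal L$-class, whose components are computed on the same patients and may be weighted unequally.

We give that criterion, together with the exact error rate that must be accepted when it fails. Our main inequality shows that the case of equal weights, which is an elementary calculation, decides the question for all weights at once. For uncorrelated statistics it yields an analytic proof that a valid division exists for all weights exactly when $\alpha\ge\alpha_0\approx0.0303$. This range excludes the usual one-sided level $0.025$.

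Section 2 formulates the problem. Section 3 gives the minimal error rate and its consequence for power, and Section 4 gives the correlation threshold. Sections 5 and 6 describe the optimal rule and some examples, and Section 7 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Consonant completions of the $\mathcal L$-class

Groups $i=0,1$ have sizes $n^{(i)}$, response probabilities $p^{(i)}$ and survival functions $S^{(i)}$, and $n=n^{(0)}+n^{(1)}$. The hypotheses are

$$
\mathrm H_b:\ p^{(0)}=p^{(1)},\qquad \mathrm H_s:\ S^{(0)}=S^{(1)}\text{ on }[\tau_0,\tau],\qquad \mathrm H_0=\mathrm H_b\cap\mathrm H_s .
$$

Let $\hat p^{(i)}$ be the sample proportions, $\hat S^{(i)}$ the Kaplan–Meier estimators and $Q\geq 0$ a bounded weight function. The standardized statistics $Z_n=(Z_{b,n},Z_{s,n})$ are

$$
Z_{b,n}=\sqrt{\frac{n^{(0)}n^{(1)}}{n}}\;\frac{\hat p^{(1)}-\hat p^{(0)}}{\hat\sigma_b},\qquad
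Z_{s,n}=\sqrt{\frac{n^{(0)}n^{(1)}}{n}}\;\frac{\int_{\tau_0}^{\tau}Q\,(\hat S^{(1)}-\hat S^{(0)})\,dt}{\hat\sigma_s}.
$$

Their asymptotic correlation $\rho$ is estimated by $\hat\rho\in(-1,1)$. Fix positive weights $\omega=(\omega_b,\omega_s)$ with sum one and a level $\alpha\in(0,1/2)$. Put $z=\Phi^{-1}(1-\alpha)$ and

$$
\sigma^2=\sigma^2(\rho)=\omega_b^2+\omega_s^2+2\omega_b\omega_s\rho .
$$

The $\mathcal L$-test rejects $\mathrm H_0$ when $U_n=(\omega_bZ_{b,n}+\omega_sZ_{s,n})/\sigma(\hat\rho)$ exceeds $z$.

**Definition 2.1.** A *completion* of the $\mathcal L$-test is a rule that rejects neither $\mathrm H_b$ nor $\mathrm H_s$ when $U_n\le z$, and rejects at least one of them when $U_n>z$. It may use all the data and may be randomized.

A completion is coherent and consonant, and its probability of identifying an outcome equals the power of the $\mathcal L$-test. What is in doubt is its familywise error rate (FWER), the probability of rejecting a true hypothesis.

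## 3. Large sample results

### 3.1 Model and assumptions

The two groups are independent random samples, with $n^{(i)}/n\to\pi^{(i)}\in(0,1)$. An individual has a binary response $X$, a continuously distributed event time $T$ and a censoring time $C\in(0,\tau]$. We observe $O=(X,T\wedge C,\delta)$, where $\delta=I\{T\le C\}$.

As in Bofill Roig and Gómez Melis (2020), the model requires in each group that $C$ be independent of $T$ and that $C$ be independent of $X$. We also assume $0<p^{(i)}<1$, $S^{(i)}(\tau)>0$ and $P(C=\tau)>0$.

Under $\mathrm H_0$, we assume that $\hat\sigma_b,\hat\sigma_s,\hat\rho$ are consistent, with $\sigma_s>0$ and $|\rho|<1$. We write $\Sigma$ for the corresponding correlation matrix and $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

The upper bound concerns sequences of laws with a fixed set of true hypotheses, along which $\hat\rho\to\rho\in(-1,1)$ in probability and one of the following holds:

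- **(A1)** $Z_n\to N(\theta,\Sigma)$ in distribution, with $\theta_j\le0$ for every true $\mathrm H_j$.
- **(A2)** $|Z_n|\to\infty$ in probability, and $Z_{j,n}$ is bounded above in probability for every true $\mathrm H_j$.

Condition (A1) covers the null hypothesis and the usual contiguous alternatives. Condition (A2) covers a fixed effect on the other outcome that makes its statistic diverge.

For the lower bound, call a law $P\in\mathrm H_0$ *regular* if, in each group, $C$ is independent of the pair $(X,T)$, $S(t)<1$ for $t>0$, and $0<P(X=1\mid T)<1$ almost surely.

### 3.2 The minimal familywise error rate

Define

$$
\mathcal E(\alpha,\omega,\rho)=\max\Big\{\alpha,\ \sup_{\substack{\theta_b,\theta_s\ge0\\ 0\le q\le1}}\ \int_{\omega\cdot y>\sigma z}\min\big[q\,\phi_\Sigma(y_b,y_s-\theta_s),\ (1-q)\,\phi_\Sigma(y_b-\theta_b,y_s)\big]\,dy\Big\}. \tag{1}
$$

**Theorem 3.1.**

*(a) There is a nonrandomized completion, depending only on $(Z_n,\hat\rho)$, such that $\limsup_n\mathrm{FWER}\le\mathcal E(\alpha,\omega,\rho)$ under (A1) or (A2). Given $\hat\rho$, it divides the rejection region along a straight line. For equal weights it rejects the hypothesis with the larger statistic.*

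*(b) Let $P$ be a regular null law with correlation $\rho$, and suppose that $\mathcal E(\alpha,\omega,\rho)>\alpha$. The model contains sequences $P_n^b\in\mathrm H_b$ and $P_n^s\in\mathrm H_s$, under which the data are contiguous to those under $P$, such that every completion satisfies*

$$
\liminf_n\ \max\big\{P_n^b(\text{reject }\mathrm H_b),\ P_n^s(\text{reject }\mathrm H_s)\big\}\ \ge\ \mathcal E(\alpha,\omega,\rho).
$$

Thus, near a regular null law, consonance is free exactly when $\mathcal E=\alpha$. In the worst case, the full survival curves and the individual pairing of response with survival add nothing to the two standardized statistics.

### 3.3 Power and small levels

When $\mathcal E>\alpha$, one can keep the nominal level by changing the global test. The next result shows that this must cost power.

**Theorem 3.2.** *Let $P$ be a regular null law and $\kappa>0$. The model contains contiguous alternatives $P_n^*$ against which the $\mathcal L$-test is asymptotically most powerful, with limiting power $\Phi(\kappa-z)$.*

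*If $\mathcal E=\alpha$, the completion of Theorem 3.1(a) identifies an outcome with this limiting probability.*

*If $\mathcal E>\alpha$, there is $\varepsilon>0$ such that every procedure with $\limsup_n\mathrm{FWER}\le\alpha$ under $P$, $P_n^b$ and $P_n^s$ satisfies*

$$
\limsup_n P_n^*(\text{reject }\mathrm H_b\text{ or }\mathrm H_s)\le\Phi(\kappa-z)-\varepsilon .
$$

At small levels, the variance $\sigma^2<1$ of the $\mathcal L$-statistic becomes an error exponent.

**Corollary 3.3.** *For fixed $\omega$ and $\rho$, $\mathcal E(\alpha,\omega,\rho)=\alpha^{\sigma^2+o(1)}$ as $\alpha\to0$. In particular, $\mathcal E>\alpha$ for all sufficiently small $\alpha$.*

## 4. Least favourable weights

The correlation $\rho$ depends on $Q$ and on the law of the data, but not on $\omega$. The next theorem also removes $\omega$ from the criterion.

**Theorem 4.1.** *For every $\alpha\in(0,1/2)$, $\rho\in(-1,1)$ and $\omega$,*

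$$
\mathcal E(\alpha,\omega,\rho)\ \le\ \mathcal E\big(\alpha,(\tfrac12,\tfrac12),\rho\big)=\max\Big\{\alpha,\ \max_{m\ge0}\ \Phi(m-z)\,\Phi\Big(-m\sqrt{\tfrac{1+\rho}{1-\rho}}\Big)\Big\}. \tag{2}
$$

*Consequently, $\mathcal E(\alpha,\omega,\rho)=\alpha$ for all $\omega$ if and only if*

$$
\rho\ge\rho_\alpha=\frac{c_\alpha^2-1}{c_\alpha^2+1},\qquad\text{where}\quad c_\alpha=\sup_{m>0}\frac1m\,\Phi^{-1}\Big(1-\frac{\alpha}{\Phi(m-z)}\Big).
$$

**Corollary 4.2.** *For $\rho=0$, the right side of (2) is $\max\{\alpha,\Phi(-z/2)^2\}$. It equals $\alpha$ if and only if $\alpha\ge\alpha_0$, where $\alpha_0\approx0.0303$ is the unique level at which $\Phi(-z/2)^2=\Phi(-z)$.*

The table gives rounded values of these formulas. No proof depends on numerical computation.

| One-sided level $\alpha$ | 0.10 | 0.05 | 0.025 | 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|---|---|
| Threshold $\rho_\alpha$ | −0.39 | −0.14 | 0.046 | 0.22 | 0.32 | 0.48 |
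| $\mathcal E$ for equal weights, $\rho=0$ | 0.10 | 0.05 | 0.0267 | 0.0150 | 0.0098 | 0.0037 |

## 5. Implementation

Define angles $\beta_b,\beta_s\in(0,\pi)$ by

$$
\cos\beta_b=\frac{\omega_b+\rho\omega_s}{\sigma},\qquad \cos\beta_s=\frac{\omega_s+\rho\omega_b}{\sigma}.
$$

Their sum is $\arccos\rho$. Put $u_b=(\cos\beta_b,\sin\beta_b)$ and $u_s=(\cos\beta_s,-\sin\beta_s)$, and define coordinates $x=(x_1,x_2)$ by $Z_j=u_j\cdot x$. In these coordinates the limiting covariance is the identity, and the rejection region is $R=\{x_1>z\}$.

Let $\gamma_\mu$ be the law $N(\mu,I_2)$, with density $f_\mu$. The two means appearing in (1) become

$$
\mu_b=r_b(\sin\beta_b,-\cos\beta_b),\qquad \mu_s=r_s(\sin\beta_s,\cos\beta_s),\qquad r_b,r_s\ge0,
$$

so that $u_j\cdot\mu_j=0$. For probabilities $q_b+q_s=1$, set

$$
\Psi=\int_R\min(q_bf_{\mu_b},\,q_sf_{\mu_s})\,dx,\qquad V(\beta_b,\beta_s)=\sup_{r_b,r_s,q_b}\Psi .
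$$

Then $\mathcal E=\max\{\alpha,V\}$. The completion of Theorem 3.1(a) is computed as follows, with $\hat\rho$ in place of $\rho$.

1. For $0\le\xi<(\cot\beta_b+\cot\beta_s)/2$, define $\beta_j(\xi)$ by $\cot\beta_j(\xi)=\cot\beta_j-\xi$. Find the least $\xi$ with $V(\beta_b(\xi),\beta_s(\xi))\ge\alpha$.
2. Maximize $\Psi$ at these angles.
3. If $x\in R$, reject $\mathrm H_b$ when $q_bf_{\mu_b}(x)\le q_sf_{\mu_s}(x)$, and reject $\mathrm H_s$ otherwise.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\log\Psi$ is concave in $(r_b,r_s,q_b)$, and step 2 is a concave maximization in three variables.

## 6. Examples

Take equal weights and a regular null law under which response and survival are independent, so that $\rho=0$. Let $\alpha=0.05$, and consider equal standardized effects at which the $\mathcal L$-test has limiting power $0.80$. Following it by marginal tests at level $\alpha$ identifies an outcome with probability about $0.74$. The completion does so with probability $0.80$ and has asymptotic FWER at most $0.05$.

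At $\alpha=0.025$ the same design has no valid completion, since the minimal error rate is $0.0267$. In particular, rejecting the smaller of two independent $p$-values after a significant Stouffer test, a rule discussed by Heller, Krieger and Rosset (2023), controls the FWER only for $\alpha\ge\alpha_0$. Negative correlation makes the excess much larger. At $\alpha=0.025$, the minimal error rate is $0.044$ for $\rho=-0.3$ and $0.065$ for $\rho=-0.5$.

The melanoma example of Bofill Roig and Gómez Melis (2020) uses $\alpha=0.05$ and $\omega=(0.25,0.75)$. By Theorem 4.1, these choices allow a valid completion whenever $\rho\ge\rho_{0.05}$, and so for every nonnegative correlation.

## 7. Discussion

We have determined when an $\mathcal L$-test can be made coherent and consonant at no cost, and the exact inflation of the error rate when it cannot. The results are asymptotic and concern two outcomes. The Gaussian part of the argument applies to any positively weighted sum of two jointly normal statistics.

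The completion identifies one outcome, and the statistic for that outcome may be below $z$. This cannot be avoided, because $R$ contains points at which neither statistic is marginally significant. If marginal significance is required, the procedures of Bittman et al. (2009) and Heller, Krieger and Rosset (2023) remain the appropriate ones.

The lower bound uses the model as originally stated, with $C$ independent of $X$ and of $T$ separately. Under joint independence, the response can recover information lost to censoring (Murray and Tsiatis, 1996), and we do not claim the same bound in general. It does persist at regular null laws with $X$ independent of $T$, because the alternatives constructed below then satisfy joint independence.

## Supplementary Material

### S1. The Gaussian problem

We consider $V$ for $\beta_b,\beta_s\ge0$ with $B=\beta_b+\beta_s\in(0,\pi)$. Taking $r_b=r_s=0$ and $q_b=1/2$ gives $V\ge\alpha/2$. Also,

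$$
\Psi\le\int\sqrt{f_{\mu_b}f_{\mu_s}}=e^{-|\mu_b-\mu_s|^2/8},\qquad |\mu_b-\mu_s|^2\ge(1-|\cos B|)(r_b^2+r_s^2).
$$

Hence the supremum is attained, maximizers are bounded locally uniformly in the angles, and $V$ is continuous.

**Lemma S1.** *Suppose that $V\ge\alpha$. Take a maximizer of $\Psi$, and put $A_b=R\cap\{q_bf_{\mu_b}\le q_sf_{\mu_s}\}$ and $A_s=R\setminus A_b$. Then, for $j=b,s$:*

*(i) $q_j,r_j,\beta_j$ are positive, and for some $N_j>0$,*

$$
\gamma_{\mu_j}(A_j)=V,\qquad \nabla_{\mu_j}\Psi=q_j\int_{A_j}(x-\mu_j)f_{\mu_j}\,dx=N_ju_j . \tag{3}
$$

*(ii) $A_b$ and $A_s$ are wedges with a common apex $x^*\in\partial R$. For some $c>0$, $u_j\cdot(x-x^*)\ge c|x-x^*|$ on $A_j$.*

*(iii) $\gamma_\mu(A_j)\le V$ whenever $u_j\cdot\mu\le0$.*

*(iv) All maximizers give the same wedges.*

*Proof.* We have $\alpha\le\Psi\le q_j\Phi(r_j\sin\beta_j-z)$ for both $j$. So $0<q_j<1$ and $r_j\sin\beta_j>0$. In particular $\mu_b\ne\mu_s$, and the two weighted densities agree only on a line.

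Dominated convergence now permits differentiation of $\Psi$. Stationarity in $q_b$ gives $\gamma_{\mu_b}(A_b)=\gamma_{\mu_s}(A_s)$, and the common value is $V$. Stationarity in $r_j$ makes $\nabla_{\mu_j}\Psi$ orthogonal to $\mu_j$. This gives (3), except for the sign of $N_j$.

Put $u=(1,0)$ and $e=(\mu_s-\mu_b)/|\mu_s-\mu_b|$. Let $J_j$ be the line integral of $\min(q_bf_{\mu_b},q_sf_{\mu_s})$ over $\partial R\cap\partial A_j$. Let $J$ be its integral over the part of the dividing line inside $R$. Since $(x-\mu)f_\mu=-\nabla_x f_\mu$, the divergence theorem gives

$$
N_bu_b=J_bu+Je,\qquad N_su_s=J_su-Je. \tag{4}
$$

Adding these equations yields

$$
N_b\sin\beta_b=N_s\sin\beta_s,\qquad N_b\sin\beta_b\,(\cot\beta_b+\cot\beta_s)=J_b+J_s>0 .
$$

The sum of cotangents is positive because $B<\pi$. Thus $N_b,N_s>0$, which proves (i).

The second coordinate of (4) gives $Je_2>0$. Hence the dividing line crosses $\partial R$, and $J,J_b,J_s$ are all positive. By (4), $u_j$ is a strictly positive combination of the two inward normals of $A_j$. This proves (ii).

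Since $A_j$ is convex, $\mu\mapsto\gamma_\mu(A_j)$ is log-concave by Prékopa's theorem. Its gradient at $\mu_j$ is a positive multiple of $u_j$, and $u_j\cdot\mu_j=0$. The tangent inequality proves (iii).

For another maximizer, marked by primes, (iii) gives

$$
q_b'\gamma_{\mu_b'}(A_b)+q_s'\gamma_{\mu_s'}(A_s)\le V=\int_R\min(q_b'f_{\mu_b'},q_s'f_{\mu_s'}).
$$

So $(A_b,A_s)$ selects the smaller primed density almost everywhere, which proves (iv). ∎

**Proof of Theorem 3.1(a).** Let $v(\xi)=V(\beta_b(\xi),\beta_s(\xi))$, and write the two means as

$$
m_b(1,\ \xi-\cot\beta_b),\qquad m_s(1,\ \cot\beta_s-\xi).
$$

For $m_b=m_s=m$, they merge as $\xi$ approaches its upper limit. There $\liminf v\ge\Phi(m-z)/2$, which exceeds $\alpha$ for large $m$. Hence the least $\xi^*$ with $v(\xi^*)\ge\alpha$ exists, and $v(\xi^*)=\mathcal E$.

Wherever $v\ge\alpha$, the derivative of $\Psi$ in $\xi$ at a maximizer is $\sum_jm_jN_j\sin\beta_j(\xi)>0$. It follows that $v$ is strictly increasing from $\xi^*$ onwards. Together with the continuity of $V$, this makes $\xi^*$ continuous in $\rho$. Limits of maximizers are maximizers, so by Lemma S1(iv) the dividing line is also continuous in $\rho$.

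Let $A_b,A_s$ be the wedges at $\xi^*$. Suppose that $u_b\cdot\mu\le0$ for the original $u_b$, that is, $\mu_1\cot\beta_b+\mu_2\le0$.

- If $\mu_1\le0$, then $\gamma_\mu(A_b)\le\gamma_\mu(R)\le\alpha$.
- If $\mu_1>0$, then also $\mu_1\cot\beta_b(\xi^*)+\mu_2\le0$, and Lemma S1(iii) gives $\gamma_\mu(A_b)\le\mathcal E$.

The same argument applies to $A_s$. If both hypotheses are true, then $\mu_1\le0$ and the error probability is at most $\gamma_\mu(R)\le\alpha$. The continuous mapping theorem now gives the bound under (A1).

Since $x_1>0$ on $R$, Lemma S1(ii) gives, on $A_b$,

$$
x_1\cot\beta_b+x_2\ \ge\ x_1\cot\beta_b(\xi^*)+x_2\ \ge\ c'|x|-c'' .
$$

The constants $c'>0$ and $c''$ can be chosen locally uniformly in $\rho$. The left side is $Z_b/\sin\beta_b$, and a similar bound holds on $A_s$. Under (A2), the probability of a false rejection therefore tends to zero.

For equal weights, symmetry and uniqueness force the dividing line to be $x_2=0$. Then $A_b=R\cap\{Z_b\ge Z_s\}$. ∎

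**Proof of Corollary 3.3.** On $R$, the larger statistic exceeds $\sigma z$. Bounding the minimum in $\Psi$ by the density indexed by that statistic gives $\mathcal E\le\Phi(-\sigma z)$.

Conversely, let $x^0\in\partial R$ be the point with $Z_b=Z_s=\sigma z$. Take $q_b=1/2$ and $\mu_j=x^0-\sigma z\,u_j$, which corresponds to $\theta_b=\theta_s=\sigma z(1-\rho)$ in (1). Integrating over the half-disc of radius one about $x^0$ gives

$$
\mathcal E\ge\tfrac18\exp\{-(\sigma z+1)^2/2\}.
$$

The result follows because $\log\alpha\sim-z^2/2$. ∎

### S2. Lower bounds in the censored model

Fix a regular null law $P$, and omit the group index when possible. Let $\Lambda$ be the cumulative hazard, and put

$$
g(t)=-\frac{\int_{t\vee\tau_0}^{\tau}Q(y)S(y)\,dy}{\sigma_sS(t)P(C\ge t)}\quad(t\le\tau),\qquad
\psi_b=\frac{X-p}{\sigma_b},\qquad \psi_s=\delta\,g(T)-\int_0^{T\wedge C}g\,d\Lambda .
$$

The martingale expansion of the Kaplan–Meier estimator (Fleming and Harrington, 1991) gives, with $\psi=(\psi_b,\psi_s)$,

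$$
Z_n=\sum_ia_n^{(i)}\sum_{l=1}^{n^{(i)}}\psi^{(i)}(O_{il})+o_P(1),\qquad a_n^{(i)}=\frac{2i-1}{n^{(i)}}\sqrt{\frac{n^{(0)}n^{(1)}}n}. \tag{5}
$$

Thus $\Sigma=\sum_i(1-\pi^{(i)})E[\psi^{(i)}\psi^{(i)\top}]$.

Let $\mathcal K$ be the linear space of bounded, mean-zero functions $k(X,T,C)$ such that $E[k\mid T,C]$ depends only on $T$ and $E[kX\mid C]$ is constant. For $k\in\mathcal K$ and small $|a|$, the law $(1+ak)\,dP$ satisfies both independence assumptions. Its response probability is $p+aE[kX]$, and its likelihood ratio for the observed data is $1+aE[k\mid O]$.

Put $p_N(t)=P(X=1\mid T=t)$. Both $X-p$ and $X-p_N(T)$ belong to $\mathcal K$. The next lemma is in the spirit of the local saturation results for coarsened data of Gill, van der Laan and Robins (1997).

**Lemma S2.** *There are $k_\eta\in\mathcal K$, $0<\eta<\tau$, such that the functions $E[k_\eta\mid O]$ are uniformly bounded and converge to $\psi_s$ in $L^2(P)$ as $\eta\to0$.*

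*Proof.* The function

$$
h(T)=g(T)I\{T\le\tau\}-\int_0^{T\wedge\tau}g\,d\Lambda
$$

is bounded and has mean zero. We have $\psi_s=h(T)$ on $\{\delta=1\}$. By the martingale property, $\psi_s=E[h(T)\mid T>c]$ on $\{\delta=0,C=c\}$.

Define

$$
\nu(dt)=p_N(t)\{1-p_N(t)\}P(T\in dt),\qquad \zeta(c)=S(c)\operatorname{Cov}(X,h(T)\mid T>c),
$$

and $b=-E[\zeta(C)\mid C\ge\eta]$. Set

$$
w(t,c)=\begin{cases}
b\,I\{t>c\}/\nu(c,\infty), & c<\eta,\\
-\zeta(c)/\nu(c,\infty), & c\ge\eta,\ t>c,\\
\{b+\zeta(c)\}/\nu(0,c], & \eta\le c<\tau,\ t\le c,\\
-E[w(t,C)I\{t\le C<\tau\}]/P(C=\tau), & c=\tau,\ t\le\tau .
\end{cases}
$$

Regularity gives $\nu(0,\eta]>0$ and $\nu(\tau,\infty)>0$, so $w$ is bounded. Put

$$
k_\eta=h(T)+\{X-p_N(T)\}\,w(T,C).
$$

Clearly $E[k_\eta\mid T,C]=h(T)$, and $\int w(t,c)\,\nu(dt)=b$ for $c<\tau$. The latter identity also holds for $c=\tau$, because the definition of $b$ gives

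$$
\int_{(0,\tau]}w(t,\tau)\,\nu(dt)=-\frac{E[\{b+\zeta(C)\}I\{\eta\le C<\tau\}]}{P(C=\tau)}=b+\zeta(\tau).
$$

Hence $E[k_\eta X\mid C]=E[h(T)X]+b$, and $k_\eta\in\mathcal K$.

By construction, $E[w(t,C)I\{C\ge t\}]=0$ for $t\le\tau$. So $E[k_\eta\mid O]=h(T)=\psi_s$ on $\{\delta=1\}$.

Given $T>c$ and $C=c\ge\eta$, the mean of $k_\eta$ is $E[h(T)\mid T>c]$, and its covariance with $X$ is

$$
\frac1{S(c)}\Big\{\zeta(c)+\int_{(c,\infty)}w(t,c)\,\nu(dt)\Big\}=0 .
$$

Since $X$ is binary, conditioning also on $X$ does not change the mean. So $E[k_\eta\mid O]=\psi_s$ here too.

On the remaining event $\{\delta=0,C<\eta\}$, we have $|k_\eta|\le\sup|h|+\sup|\zeta|/\nu(\tau,\infty)$. The probability of this event tends to zero. ∎

If $X$ and $T$ are independent, then $w=0$, which justifies the last remark of Section 7.

**Proof of Theorem 3.1(b).** Choose $\eta_n\to0$ so slowly that $\sup|k_{\eta_n}|=o(\sqrt n)$ in both groups. We perturb group $i$ by a density $1+a_n^{(i)}k_n^{(i)}$ with $k_n^{(i)}\in\mathcal K$.

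Suppose that $E[k_n^{(i)}\mid O]$ is uniformly bounded and converges in $L^2$ to $\ell^{(i)}$. Taylor expansion shows that the observed log-likelihood ratio against $P$ is

$$
\sum_ia_n^{(i)}\sum_l\ell^{(i)}(O_{il})-\frac12\sum_i(1-\pi^{(i)})E[(\ell^{(i)})^2]+o_P(1). \tag{6}
$$

Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) give mutual contiguity with $P$. They also give $Z_n\to N(\theta,\Sigma)$ under the perturbed laws, with $\theta=\sum_i(1-\pi^{(i)})E[\ell^{(i)}\psi^{(i)}]$.

Take a maximizer in (1). Put $q_b=q$, $q_s=1-q$, $\vartheta^b=(0,\theta_s)$, $\vartheta^s=(\theta_b,0)$ and $v=\Sigma^{-1}(\vartheta^b-\vartheta^s)$.

Define $P_n^s$ by $k_n=c\{X-p_N(T)\}$ in both groups. The law of $(T,C)$ is unchanged, so $\mathrm H_s$ holds exactly. Since $E[\{X-p_N(T)\}X]>0$, we can choose $c$ so that the limiting mean of $Z_n$ is $\vartheta^s$.

Define $P_n^b$ by

$$
k_n=c\{X-p_N(T)\}+v_{b,n}\psi_b+v_sk_{\eta_n},
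$$

with $v_{b,n}$ chosen so that $\mathrm H_b$ holds exactly. This is a linear equation of the form $v_{b,n}+\theta_b+\rho v_s+o(1)=0$. Since $v_b+\rho v_s=-\theta_b$, we have $v_{b,n}\to v_b$.

By (5) and (6), the observed likelihood ratio $L_n=dP_n^b/dP_n^s$ satisfies

$$
\log L_n=v\cdot(Z_n-\vartheta^s)-\tfrac12v^\top\Sigma v+o_P(1)=\log\frac{\phi_\Sigma(Z_n-\vartheta^b)}{\phi_\Sigma(Z_n-\vartheta^s)}+o_P(1).
$$

Let $D_j$ be the probability, given the data, that a completion rejects $\mathrm H_j$. Since $D_b+D_s\ge I\{U_n>z\}$,

$$
q_bE_n^bD_b+q_sE_n^sD_s\ \ge\ E_n^s\big[I\{U_n>z\}\min(q_bL_n,q_s)\big]\ \longrightarrow\ \mathcal E. \tag{7}
$$

The larger of the two error probabilities is at least their weighted average. ∎

**Proof of Theorem 3.2.** Define $P_n^*$ by $k_n=(\kappa/\sigma)(\omega_b\psi_b+\omega_sk_{\eta_n})$. By (5) and (6), its likelihood ratio against $P$ satisfies

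$$
\log L_n^*=\kappa U_n-\kappa^2/2+o_P(1).
$$

The Neyman–Pearson lemma gives the asymptotic optimality of the $\mathcal L$-test. The assertion for $\mathcal E=\alpha$ follows from Definition 2.1.

Suppose that $\mathcal E>\alpha$. Let $L_n^b,L_n^s$ be the likelihood ratios of $P_n^b,P_n^s$ against $P$, and put

$$
M_n=\min(q_bL_n^b,q_sL_n^s),\qquad c_0=e^{\kappa z-\kappa^2/2}.
$$

For any procedure, the conditional probability $D$ of at least one rejection satisfies $D\le D_b+D_s$. Hence, for $t\ge0$,

$$
E_n^*D\le c_0ED+t\,(q_bE_n^bD_b+q_sE_n^sD_s)+E(L_n^*-c_0-tM_n)_+ .
$$

Under $P$, the pair $(L_n^*,M_n)$ is uniformly integrable and converges in law to some $(L^*,M)$. The error constraints therefore imply

$$
\limsup_nE_n^*D\le F(t):=(c_0+t)\alpha+E(L^*-c_0-tM)_+ .
$$

Here $F(0)=\Phi(\kappa-z)$. By the limit in (7),

$$
F'(0+)=\alpha-E[M\,I\{L^*>c_0\}]=\alpha-\mathcal E<0 .
$$

Any sufficiently small $t>0$ proves the result. ∎

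### S3. Equal weights are least favourable

We need two inequalities. Let $\lambda(t)=\Phi'(t)/\Phi(-t)$ be the standard normal hazard, which is strictly increasing.

**Lemma S3.** *The quantity $t\lambda(t)$ is a convex function of $\lambda(t)^2$.*

*Proof.* Let $I_k(t)=\int_0^\infty y^ke^{-ty-y^2/2}dy$ and $a_k=I_k/I_{k-1}$. Then $I_0=1/\lambda$ and $I_k'=-I_{k+1}$. Integration by parts gives $k/a_k=t+a_{k+1}$ for $k\ge1$.

By the Cauchy–Schwarz inequality, $a_k$ increases with $k$. Hence $a_k/k$ decreases, and $a_1+a_2\ge a_3/3+2a_3/3=a_3$. Now

$$
2\,\frac{d(t\lambda)}{d(\lambda^2)}=\frac{I_0^2}{I_1}+tI_0 .
$$

Using $I_0-tI_1=I_2$, the derivative of the right side in $t$ is

$$
\frac{I_0^2I_2}{I_1^2}+I_2-2I_0=I_0a_2\Big(\frac1{a_1}+a_1-\frac2{a_2}\Big)=I_0a_2(a_1+a_2-a_3)\ge0 .\qquad∎
$$

**Lemma S4.** *For $j=b,s$, let $K_j=\{y\in\mathbb R^2:y_2\ge g_j(y_1)\}$, where $g_j$ is V-shaped with slopes $-l_j$ and $l_j'$. Suppose that $l_b>l_s>0$ and $l_b'>l_s'>0$. If $\gamma_0(K_b)=\gamma_0(K_s)$ and $\int_{K_j}y_1\,d\gamma_0=0$ for both $j$, then*

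$$
\int_{K_b}y_2\,d\gamma_0\le\int_{K_s}y_2\,d\gamma_0 .
$$

*Proof.* The function $g_b-g_s$ first strictly decreases, then strictly increases, and tends to $+\infty$ at both ends. Because the masses are equal, it is negative exactly on a nonempty bounded interval.

Let $H$ be the affine function that agrees with $g_s$ at the ends of this interval. By convexity of $g_s$, we have $y_2\le H(y_1)$ on $K_b\setminus K_s$ and $y_2\ge H(y_1)$ on $K_s\setminus K_b$. Thus

$$
\int(I_{K_s}-I_{K_b})\{y_2-H(y_1)\}\,d\gamma_0\ge0 .
$$

The hypotheses make the contribution of $H$ vanish. ∎

**Proof of Theorem 4.1.** Put $B=\arccos\rho$, and first let $\beta_b=\beta_s=B/2$. Dividing $R$ along $x_2=0$ gives

$$
V\le\max_{m\ge0}\Phi(m-z)\,\Phi(-m\cot(B/2)).
$$

Taking $r_b=r_s$ and $q_b=1/2$ gives equality. Since $\cot(B/2)=\sqrt{(1+\rho)/(1-\rho)}$, this proves the equality in (2).

The displayed maximum is at most $\alpha$ exactly when $\cot(B/2)\ge c_\alpha$. The quantile in the definition of $c_\alpha$ increases from $-\infty$ to $z$, so $0<c_\alpha<\infty$. The threshold statement will therefore follow from the inequality in (2).

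To prove that inequality, maximize $V(\beta_b,B-\beta_b)$ over $0\le\beta_b\le B$. If the maximum is at most $\alpha$, there is nothing to prove. Otherwise Lemma S1 applies, and the maximizing angle is interior. It suffices to show that $\beta_b=\beta_s$ there. Suppose not. By symmetry we may assume $\chi=\beta_b-\beta_s>0$.

*Step 1: stationarity.* We have $\partial\mu_j/\partial\beta_j=r_ju_j$. Stationarity in the angle and (3) give $N_br_b=N_sr_s$. Since also $N_b\sin\beta_b=N_s\sin\beta_s$, there is $\Delta>0$ with $r_j=\Delta\sin\beta_j$. Consequently,

$$
\mu_s-\mu_b=(\Delta\sin B)\,e,\qquad e=(-\sin\chi,\cos\chi),\qquad r_b^2-r_s^2=\Delta^2\sin B\sin\chi>0 .
$$

The proof of Lemma S1 showed that $e_2=\cos\chi>0$. Solving (4) gives

$$
J_b=J\,\frac{\cos\beta_s}{\sin\beta_b},\qquad J_s=J\,\frac{\cos\beta_b}{\sin\beta_s}. \tag{8}
$$

Since $J_s>0$, we have $0<\beta_s<\beta_b<\pi/2$.

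*Step 2: a lower bound on $q_s/q_b$.* The dividing ray leaves $x^*$ in the direction $e'=(\cos\chi,\sin\chi)$. The other edges of $A_b$ and $A_s$ have directions $(0,1)$ and $(0,-1)$ respectively. Write

$$
x^*-\mu_b=t_0e'+d_be,\qquad x^*-\mu_s=t_0e'-d_se,\qquad d_b+d_s=\Delta\sin B .
$$

The components of these vectors along $(0,1)$ and $(0,-1)$, respectively, are

$$
t_b=d_b\cos\chi+t_0\sin\chi,\qquad t_s=d_s\cos\chi-t_0\sin\chi .
$$

Let $f^*$ be the common value of the two weighted densities at $x^*$, and put $\lambda_j=\lambda(t_j)$ for $j=0,b,s$. Integration along the three rays gives $J=f^*/\lambda_0$, $J_b=f^*/\lambda_b$ and $J_s=f^*/\lambda_s$. So (8) becomes

$$
\lambda_b\cos\beta_s=\lambda_0\sin\beta_b,\qquad \lambda_s\cos\beta_b=\lambda_0\sin\beta_s. \tag{9}
$$

Squaring and subtracting,

$$
\lambda_b^2\cos^2\beta_s=\lambda_s^2\cos^2\beta_b+\lambda_0^2(\cos^2\beta_s-\cos^2\beta_b).
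$$

Thus $\lambda_b^2$ is a convex combination of $\lambda_s^2$ and $\lambda_0^2$. Apply Lemma S3, divide by $\lambda_0$ and use (9). The result is

$$
t_b\sin\beta_b\cos\beta_s\le t_s\sin\beta_s\cos\beta_b+t_0\sin B\sin\chi .
$$

Equivalently,

$$
(t_b+t_s)\sin\chi\le(t_s-t_b+2t_0\sin\chi)\sin B .
$$

Substituting for $t_b$ and $t_s$ gives $d_s-d_b\ge\Delta\sin\chi$. The weighted densities agree at $x^*$, so

$$
\log\frac{q_s}{q_b}=\frac{d_s^2-d_b^2}{2}\ \ge\ \frac{\Delta^2\sin B\sin\chi}{2}=\frac{r_b^2-r_s^2}{2}. \tag{10}
$$

*Step 3: an upper bound on $q_s/q_b$.* Express $A_j-\mu_j$ in the orthonormal basis $(\mu_j/r_j,\ u_j)$, and call the resulting set $K_j$. Up to a null set, it is the epigraph of a V-shaped function. The slopes are

$$
-\tan\beta_b,\ \cot\beta_s\quad\text{for }K_b,\qquad -\tan\beta_s,\ \cot\beta_b\quad\text{for }K_s .
$$

Both sides of $K_b$ are steeper than the corresponding sides of $K_s$. By (3), both sets have mass $V$, and their first moments are $(0,N_j/q_j)$. Lemma S4 gives $N_b/q_b\le N_s/q_s$. Hence

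$$
\frac{q_s}{q_b}\le\frac{N_s}{N_b}=\frac{r_b}{r_s}. \tag{11}
$$

*Step 4: the contradiction.* Combine (10) and (11) with $\log y\le(y-1/y)/2$ for $y\ge1$:

$$
\frac{r_b^2-r_s^2}{2}\le\log\frac{r_b}{r_s}\le\frac{r_b^2-r_s^2}{2r_br_s}.
$$

Hence $r_br_s\le1$ and $r_s<1$. The first inequality then gives

$$
e^{-r_b^2/2}+e^{-r_s^2/2}\ \ge\ \Big(1+\frac{r_s}{r_b}\Big)e^{-r_s^2/2}\ \ge\ (1+r_s^2)\,e^{-r_s^2/2}\ >\ 1. \tag{12}
$$

On the other hand, (3) shows that $\mu_j\cdot(x-\mu_j)$ has mean zero under $\gamma_{\mu_j}$ conditioned on $A_j$. By Jensen's inequality,

$$
\gamma_0(A_j)=e^{-r_j^2/2}\int_{A_j}e^{-\mu_j\cdot(x-\mu_j)}\,d\gamma_{\mu_j}\ \ge\ Ve^{-r_j^2/2}.
$$

Summing over $j$ and using (12) gives $\alpha=\gamma_0(R)>V$. This contradicts $V>\alpha$. ∎

**Proof of Corollary 4.2.** The function $\Phi(m-z)\Phi(-m)$ is log-concave and symmetric about $z/2$, so its maximum is $\Phi(-z/2)^2$.

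The function $2\log\Phi(-z/2)-\log\Phi(-z)$ equals $-\log2$ at zero and tends to infinity. Its derivative is $\lambda(z)-\lambda(z/2)$, which is positive for $z>0$. It therefore changes sign exactly once. ∎
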